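\documentclass[11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ct}{\tilde{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\title{Global Stability of the Stabilized Ensemble Kalman Inversion\\ for Linear Problems in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armbruster, Herty and Visconti stabilized the continuous--time Ensemble Kalman Inversion (EKI) by a covariance inflation and a relaxation term of strength $\beta$. They proved global asymptotic stability for a scalar problem in which the inflation is proportional to the squared ensemble mean. We extend this theorem to all linear forward models in any finite dimension and to all inflations $S+a\,mm^T$, where $m$ is the mean, $a\ge0$, and $S$ is positive semi--definite of any rank. Solutions with positive definite initial covariance collapse onto the set of least--squares solutions if and only if $\beta$ lies below the smallest eigenvalue of the Hessian of the misfit. Above this value they blow up. Below it, and for injective models, we obtain two further results. Apart from one degenerate configuration, the decay is either exponential or algebraic with an explicit optimal exponent. Moreover, convergence holds for every continuous, time--dependent, positive semi--definite inflation if and only if the dimension is at most two, or $\beta=0$, or the Hessian is a multiple of the identity.
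\end{abstract}

\paragraph{Mathematics Subject Classification (2020)} 34D23, 37N35, 65N21, 93E11

\paragraph{Keywords} Inverse problems, ensemble Kalman inversion, covariance inflation, moment equations, global stability

\section{Introduction}\label{sec:intro}

This paper concerns the long--time behavior of the Ensemble Kalman Inversion (EKI), a derivative--free particle method for inverse problems due to Iglesias, Law and Stuart~\cite{ILS}. Given a forward model $\G:\R^d\to\R^K$, the task is to identify a control $u$ from data $y=\G(u)+\eta$, where the noise $\eta$ has covariance $\Gamma^{-1}$. The method evolves an ensemble of controls so as to reduce the misfit
\begin{equation}\label{eq:Phi}
\Phi(u)=\tfrac12\big|\Gamma^{1/2}(y-\G(u))\big|^2 ,
\end{equation}
and it returns the ensemble mean $m$ as an estimate. Except in Proposition~\ref{pr:nonlinear}, we take a linear model $\G(u)=Gu$. We write $A=G^T\Gamma G$ for the Hessian of $\Phi$.

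In continuous time the linear EKI is a gradient flow preconditioned by the ensemble covariance $C$. This flow and its mean--field limit are well understood~\cite{SS,HV,BW}. The covariance degenerates, convergence is algebraic, and every collapsed ensemble is an equilibrium. As a remedy, Armbruster, Herty and Visconti~\cite{AHV} replaced $C$ by $C+\Sigma$ and added a relaxation term of strength $\beta$. Their global stability theorem~\cite[Proposition~3.3]{AHV} treats $d=K=1$, $G=\Gamma=1$ and $\Sigma=(1-\alpha)m^2$, with $\alpha<1$ and $\beta<1$. For $d\ge2$ they show that the corresponding rank--one inflation $(1-\alpha)mm^T$ leaves the target equilibrium non--hyperbolic. They therefore pass to an inflation of full rank, for which they state convergence when $A$ is positive definite and $\beta<\lmin(A)$~\cite[Propositions~3.4 and~3.5]{AHV}.

Other convergence results for additive inflation also use a positive definite matrix. If it is constant and $\beta=0$, exponential convergence is known for regularized linear problems, see~\cite[Theorem~2.3]{HLS}. Inflations that vanish in time are analyzed in~\cite{BSWW,CT,HLS}. Multiplicative inflation leads to different dynamics. It is studied in~\cite{W} for nonlinear models with strongly convex objective, and in~\cite{CHMW}, together with dropout, for linear models. For the recent second--order system of~\cite{HPV}, the limit is characterized under the assumption that the dynamics converge. To our knowledge, the global behavior of the method of~\cite{AHV} with a singular, state--dependent inflation has not been determined for $d\ge2$.

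The difficulty is the following. For $\beta\ne0$ the mean and the deviations from it obey different linear equations. An inflation whose range moves may then contract the ensemble in all directions while the misfit hardly decreases. The preconditioner would degenerate before the mean has reached a minimizer.

We show that this cannot happen for $\Sigma=S+a\,mm^T$ with $S$ positive semi--definite and $a\ge0$, a family that contains both choices made in~\cite{AHV}. We also show that it does happen for other inflations. For a positive definite initial covariance, our results are as follows.
\begin{itemize}
\item For this family and any matrix $G$, the set of ensembles collapsed at a minimizer of $\Phi$ is globally asymptotically stable if and only if $\beta<\lmin(A)$. For $\beta>\lmin(A)$ every solution blows up (Theorem~\ref{th:main}).
\item Let $G$ be injective, with minimizer $u^*$, and let $\beta<\lmin(A)$. The decay is exponential if the inflation is invertible at $u^*$. If it is singular there, and $a=0$ or $u^*\notin\ran S$, we find the optimal algebraic rate (Theorem~\ref{th:rate}). In that case negative values of $\beta$ slow down the mean.
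\item Let $G$ be injective and $\beta<\lmin(A)$. Every continuous, time--dependent, positive semi--definite inflation gives convergence if and only if $d\le2$, or $\beta=0$, or $A$ is a multiple of the identity (Theorem~\ref{th:general}).
\end{itemize}
Two complements treat singular initial covariances and, for a constant positive definite inflation and $\beta\le0$, Lipschitz nonlinear models that satisfy a strong monotonicity condition.

Two of our tools are borrowed. Passing to the inverse covariance is the standard way of solving the equations without inflation~\cite{GHLS,BW}. Deducing convergence from a lower bound of order $1/t$ on the preconditioner is the strategy of~\cite{CST,W}. The main work here is to obtain such a bound when the inflation moves with the mean.

Section~\ref{sec:prelim} sets up the moment equations and their basic estimates. Section~\ref{sec:stability} contains the results and their proofs. Section~\ref{sec:examples} evaluates them on two examples, and Section~\ref{sec:conclusion} discusses their scope.

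\section{Preliminaries on the Stabilized Ensemble Kalman Inversion}\label{sec:prelim}

We use $\succeq$ and $\succ$ for the order of symmetric matrices, and $|x|_M^2=x^TMx$ for $M\succeq0$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

\subsection{Formulation and Moment Equations}

For a linear model, the method of~\cite{AHV} reads
\begin{equation}\label{eq:particles}
\ddt u^j=-\Ct\big(\nabla\Phi(u^j)-\beta(u^j-m)\big),\qquad \Ct=C+\Sigma,\qquad j=1,\dots,J,
\end{equation}
where $m=\frac1J\sum_j u^j$ and $C=\frac1J\sum_j(u^j-m)(u^j-m)^T$. We have absorbed the factor $1-\alpha$ of~\cite{AHV} into $\Sigma$. Unless stated otherwise,
\begin{equation}\label{eq:inflation}
\Sigma=\Sigma(m)=S+a\,mm^T,\qquad S\succeq0,\quad a\ge0 .
\end{equation}
Let $u^*$ be a minimizer of $\Phi$, and put
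\[
P=A-\beta I,\qquad g=\nabla\Phi(m)=A(m-u^*),\qquad \E=\Phi(m)-\min\Phi=\tfrac12|m-u^*|_A^2 .
\]
The quantities $\E$, $|g|^2$ and $\dist(m,\argmin\Phi)^2$ are comparable, also when $A$ is singular. The moments solve the closed system
\begin{equation}\label{eq:moments}
\dot m=-\Ct g,\qquad \dot C=-\Ct PC-CP\Ct .
\end{equation}
Define $X$ by $\dot X=-\Ct PX$ and $X(0)=I$. Then
\begin{equation}\label{eq:X}
C(t)=X(t)C_0X(t)^T,\qquad u^j(t)=m(t)+X(t)\big(u^j(0)-m_0\big).
\end{equation}
The same affine map transports any probability measure with mean $m_0$ and covariance $C_0$ into a solution of the mean--field equation of~\cite{AHV}. Results on~\eqref{eq:moments} thus apply to finite ensembles and to the mean--field limit alike. We always take $C_0\succeq0$, and we adopt the notion of admissibility of~\cite{AHV}.

\begin{mydef}
An initial condition $(m_0,C_0)$ is admissible if $C_0\succ0$.
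\end{mydef}

\subsection{Normalization and Basic Estimates}\label{ssec:normal}

If $\beta<\lmin(A)$, then $P\succ0$. Replace $m$, $C$, $\Sigma$ and $G$ by
\[
P^{1/2}m,\qquad P^{1/2}CP^{1/2},\qquad P^{1/2}\Sigma P^{1/2},\qquad GP^{-1/2}.
\]
This preserves the misfit and the form~\eqref{eq:inflation}. It turns $A$ into $P^{-1/2}AP^{-1/2}$ and~\eqref{eq:moments} into the \emph{normalized system}
\begin{equation}\label{eq:normal}
\dot m=-\Ct g,\qquad \dot C=-\Ct C-C\Ct,\qquad \dot X=-\Ct X .
\end{equation}
We keep the same symbols for the transformed quantities.

\begin{proposition}\label{pr:basic}
Let $\Sigma$ be given by~\eqref{eq:inflation}, or let $\Sigma(t)\succeq0$ be continuous on $[0,\infty)$. Then the solutions of~\eqref{eq:normal} are global, $\E$ and $\tr C$ are non--increasing, $g$ is bounded, and
\begin{equation}\label{eq:basic}
\int_0^\infty\big(|g|_C^2+|g|_\Sigma^2\big)\,\mathrm{d}t\le\E(0),\qquad
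\tr C(t)\le\frac{\tr C_0}{1+2t\tr C_0/d}.
\end{equation}
If $C_0\succ0$, then $X(t)\to0$.
\end{proposition}

\begin{proof}
We have $\dot\E=-|g|_{\Ct}^2$ and $\ddt\tr C=-2\tr(\Ct C)\le-\frac2d(\tr C)^2$. This gives the bounds on the interval of existence. The product $m^Tg=m^TA(m-u^*)$ is bounded because $\E$ is. Hence $|\dot m|\le c(1+|m|)$ on bounded time intervals, and solutions are global. The last claim follows from $C\succeq\lmin(C_0)XX^T$.
\end{proof}

\section{Global Stability of the Dynamics}\label{sec:stability}

\subsection{Multi--Dimensional Stability Analysis of the Moment Equations}

We need two auxiliary results. The first says that, for admissible data, the equation $\dot x=-\Ct x$ has no approximate solution of unit length. Its proof is an energy estimate of the kind used in adaptive identification. See~\cite{And,BO} for the stability of such equations with and without persistent excitation.

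\begin{proposition}\label{pr:shadow}
In the setting of Proposition~\ref{pr:basic}, let $C_0\succ0$. There is no $C^1$ curve of unit vectors $z(t)$ such that
\[
\dot z+\Ct z=\Ct v+w\qquad\text{with}\qquad\int_0^\infty\big(|v|_{\Ct}^2+|w|\big)\,\mathrm{d}t<\infty .
\]
In particular, $\int_0^\infty|h|_{\Ct}^2\,\mathrm{d}t=\infty$ for every constant vector $h\ne0$.
\end{proposition}

\begin{proof}
Suppose that $z$ exists. For $t\ge T$ put $x(t)=X(t)X(T)^{-1}z(T)$ and $e=z-x$. Then $|x|\le1$, $|e|\le2$, $e(T)=0$, and
\[
\frac12\ddt|e|^2=-|e|_{\Ct}^2+e^T\Ct v+e^Tw\le\frac14|v|_{\Ct}^2+2|w| .
\]
For $T$ large this gives $|e|\le\frac12$, and so $|x|\ge\frac12$, on $[T,\infty)$. This contradicts $X\to0$. For the last claim take $z=v=h/|h|$ and $w=0$.
\end{proof}

The second result is the lower bound on the preconditioner. For $a>0$ the rank of $\Sigma(m)$ drops when $m$ enters $\ran S$. This singles out the level
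\[
\Phi^\circ=\min_{u\in\ran S}\Phi(u),
\]
which equals $\Phi(0)$ for the rank--one inflation.

\begin{proposition}\label{pr:lower}
Consider~\eqref{eq:normal} with the inflation~\eqref{eq:inflation} and $\Ct(0)\succ0$. Assume that $a=0$, or that $\Phi(m(t_0))<\Phi^\circ$ for some $t_0\ge0$. Then $\Ct(t)\succ0$, and there are $c,\eps>0$ such that
\[
\tr\Ct(t)^{-1}\le c(1+t),\qquad \E(t)\le c(1+t)^{-\eps}\qquad\text{for all }t\ge0 .
\]
If $a=0$ or $t_0=0$, the constants can be chosen locally uniformly in the initial condition.
\end{proposition}

\begin{proof}
With $Y=C+a\,gm^T$ we have $\ddt\Ct=-\Ct Y-Y^T\Ct$. Thus $\Ct=\Psi^T\Ct(0)\Psi$, where $\dot\Psi=-\Psi Y$ and $\Psi(0)=I$, and $\Ct$ stays positive definite. Define
\[
Q=\Ct^{-1},\qquad p=Qm,\qquad B=CQ=I-\Sigma Q,\qquad N=\tr Q .
\]
The eigenvalues of $B$ lie in $[0,1]$, since $0\preceq C\preceq\Ct$. From $\dot Q=YQ+QY^T$ we obtain
\begin{equation}\label{eq:Q}
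\dot Q=B+B^T+a(gp^T+pg^T),\qquad \dot N=2\tr B+2a\,g^Tp .
\end{equation}
If $a=0$, then $N(t)\le N(0)+2dt$.

Let $a>0$ and $t\ge t_0$. The function $\sqrt\Phi$ is Lipschitz and $\Phi(m(t))\le\Phi(m(t_0))<\Phi^\circ$. Hence $|\Pi_Sm|=\dist(m,\ran S)$ is bounded away from zero, where $\Pi_S$ is the orthogonal projection onto $\ker S$. Put $k=\|B\|_F$. Since $\Pi_S(I-B)=\Pi_S\Sigma Q=a(\Pi_Sm)p^T$, we find
\begin{equation}\label{eq:p}
|p|\le c(1+k),\qquad \dot N\le c(1+k).
\end{equation}

To control $k$ we use the functional
\[
H=\tr(Q\Sigma Q)=N-\tr(QCQ)\in[0,N].
\]
By~\eqref{eq:Q} and $Q\dot CQ=-B-B^T$,
\[
\frac12\ddt\tr(QCQ)=\tr(\dot QB)-\tr B=\tr B^2+k^2+a\,p^TBg+a\,g^TBp-\tr B .
\]
Subtracting this from $\frac12\dot N$ gives
\begin{equation}\label{eq:H}
\tfrac12\dot H=\tr(2B-B^2)-k^2-a\,p^TCQg+a\,g^T\Sigma Qp .
\end{equation}
The first term is at most $d$. We have $\|C^{1/2}Q\|_F^2\le N$ and $\|\Sigma^{1/2}Q\|_F^2=H$. Proposition~\ref{pr:basic} and~\eqref{eq:p} therefore yield
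\[
|p^TCQg|\le c(1+k)\sqrt{\frac N{1+t}},\qquad |g^T\Sigma Qp|\le c(1+k)\,|g|_\Sigma\sqrt H .
\]
By Young's inequality there is $c_1>0$ such that
\[
\dot H\le c_1-k^2+\frac{c_1N}{1+t}+c_1|g|_\Sigma^2H .
\]
Let $F=H+2c_1N$. By~\eqref{eq:p} the quantity $2c_1\dot N-k^2$ is bounded above, so
\[
\dot F\le c+\Big(\frac1{2(1+t)}+c_1|g|_\Sigma^2\Big)F .
\]
Gronwall's inequality and~\eqref{eq:basic} give
\[
F(t)\le e^{c_1\E(0)}\sqrt{1+t}\,\Big(F(t_0)+c\int_{t_0}^t\frac{\mathrm{d}s}{\sqrt{1+s}}\Big)\le c(1+t).
\]

In both cases $N\le c(1+t)$ on $[0,\infty)$. Consequently $\dot\E\le-|g|^2/N\le-\eps\E/(1+t)$ for some $\eps>0$, which proves the second bound. If $a=0$ or $t_0=0$, the initial condition enters the constants only through upper bounds for $\E(0)$, $\tr C_0$ and $N(0)$ and, when $a>0$, a positive lower bound for $\Phi^\circ-\Phi(m_0)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
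Let $G\in\R^{K\times d}$ and $y\in\R^K$ be arbitrary, and let $\Sigma$ be given by~\eqref{eq:inflation}. For every admissible initial condition, the solution of~\eqref{eq:moments} has the following properties.
\begin{enumerate}
\item[(a)] If $\beta<\lmin(A)$, it is global and, for some $\eps>0$ depending on the solution,
\[
\tr C(t)=O(t^{-1}),\qquad \Phi(m(t))-\min\Phi=O(t^{-\eps}).
\]
\item[(b)] If $\beta=\lmin(A)$, then $\|C(t)\|\ge\lmin(C_0)$ as long as it exists.
\item[(c)] If $\beta>\lmin(A)$, it blows up no later than at time $\big(2\lmin(C_0)(\beta-\lmin(A))\big)^{-1}$.
\end{enumerate}
The set $\argmin\Phi\times\{0\}$ is Lyapunov stable and attracts all admissible initial conditions if and only if $\beta<\lmin(A)$.
\end{theorem}

\begin{proof}
(a) We use the normalized system. Proposition~\ref{pr:basic} gives global existence and the bound on $\tr C$. It also gives Lyapunov stability, because $\E+\tr C$ does not increase. By Proposition~\ref{pr:lower}, it remains to treat the case where $a>0$ and $\Phi(m(t))\ge\Phi^\circ$ for all $t$.

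Let $m^\circ$ minimize $\Phi$ on $\ran S$. Then $g^\circ=\nabla\Phi(m^\circ)$ is orthogonal to $\ran S$. Put
\[
\delta=\Phi(m)-\Phi^\circ\ge0,\qquad q=\tfrac12|m-m^\circ|_A^2\ge0 .
\]
Expanding the quadratic function $\Phi$ about $m$ and about $m^\circ$ gives
\begin{equation}\label{eq:taylor}
\delta+q=g^T(m-m^\circ),\qquad \delta-q=(g^\circ)^T(m-m^\circ)=(g^\circ)^Tm .
\end{equation}
Write $m^\circ=S\xi$. Then $|g^Tm^\circ|\le|\xi|_S|g|_\Sigma$ and $|g^Tm|\le a^{-1/2}|g|_\Sigma$. Thus $\delta+q\le c|g|_\Sigma$, and by~\eqref{eq:basic} both $\delta$ and $q$ belong to $L^2(0,\infty)$. So does $\|C\|$. Using $Sg^\circ=0$, $g^\circ=g-A(m-m^\circ)$ and~\eqref{eq:taylor}, we get
\[
|g^\circ|_{\Ct}^2=|g^\circ|_C^2+a(\delta-q)^2\le2|g|_C^2+4\|A\|\,\|C\|\,q+a(\delta-q)^2 .
\]
The right--hand side is integrable, so Proposition~\ref{pr:shadow} forces $g^\circ=0$. Hence $\Phi^\circ=\min\Phi$ and $\delta=\E$. Finally $\dot\E\le-|g|_\Sigma^2\le-c\,\E^2$, and so $\E=O(t^{-1})$.

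(b), (c) We use the original variables. Let $x_0$ be a unit eigenvector of $A$ for $\lmin(A)$, and let $x=Xx_0$. By~\eqref{eq:X},
\[
\Ct\succeq C\succeq\lmin(C_0)\,xx^T .
\]
If $\beta=\lmin(A)$, then $Px_0=0$ and $x\equiv x_0$, which proves (b). If $\beta>\lmin(A)$, the function $\psi=-x^TPx$ satisfies $\psi(0)=\beta-\lmin(A)>0$ and
\[
\dot\psi=2|Px|_{\Ct}^2\ge2\lmin(C_0)\,\psi^2 .
\]
Since $\psi$ is finite as long as $(m,C)$ exists, (c) follows.
\end{proof}

The global stability theorem of~\cite{AHV} is the case $d=K=1$, $G=\Gamma=1$, $S=0$, $a=1-\alpha$ of part~(a). For underdetermined problems $\lmin(A)=0$, and the condition becomes $\beta<0$.

\subsection{Decay Rate}

The rank of the inflation does not enter Theorem~\ref{th:main}, but it governs the speed of convergence.

\begin{theorem}\label{th:rate}
Let $G$ be injective, $\beta<\lmin(A)$ and $\Sigma_*=S+a\,u^*(u^*)^T$. Consider~\eqref{eq:moments} with the inflation~\eqref{eq:inflation} and an admissible initial condition.
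\begin{enumerate}
\item[(a)] If $\Sigma_*\succ0$, then
\[
|m(t)-u^*|=O\big(e^{-\lmin(\Sigma_*A)t}\big),\qquad \tr C(t)=O\big(e^{-2\lmin(\Sigma_*P)t}\big).
\]
\item[(b)] Let $\Sigma_*$ be singular, and assume that $a=0$ or $u^*\notin\ran S$. Then $c^{-1}\le t\tr C(t)\le c$ for $t\ge1$, and
\begin{equation}\label{eq:rho}
|m(t)-u^*|^2=O(t^{-\rho}),\qquad
\rho=\min_{0\ne h\in\ker\Sigma_*}\frac{h^T(A-\beta I)^{-1}h}{h^TA^{-1}h}.
\end{equation}
The exponent is optimal: $\liminf_{t\to\infty}t^\rho|m(t)-u^*|^2>0$ on a non--empty open set of admissible initial conditions.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the normalized system. The normalization preserves the spectra of $\Sigma_*A$ and $\Sigma_*P$. With $h$ replaced by $P^{-1/2}h$, it also preserves the condition $h\in\ker\Sigma_*$ and the quotient $h^TP^{-1}h/h^TA^{-1}h$. Put $r=m-u^*$. By Theorem~\ref{th:main}, $r\to0$.

(a) Since $\Ct\succeq\Sigma_*-c|r|I$,
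\[
\dot\E\le-\big(2\lmin(\Sigma_*A)-c|r|\big)\E,\qquad
\ddt\tr C\le-\big(2\lmin(\Sigma_*)-c|r|\big)\tr C .
\]
The first inequality shows that $r$ decays exponentially, so $|r|$ is integrable. Both bounds then follow from Gronwall's inequality.

(b) Let $\Pi$ be the orthogonal projection onto $\ker\Sigma_*$. In the normalized variables,
\[
1/\rho=\|\Pi A^{-1}\Pi\|=\|A^{-1/2}\Pi A^{-1/2}\| .
\]
If $a>0$, then $\Phi^\circ>\min\Phi$, so that $\Phi(m(t_0))<\Phi^\circ$ for some $t_0$. If $a=0$, set $t_0=0$. Proposition~\ref{pr:lower} applies, and we keep the notation of its proof. For $t\ge1$ we have $Q=O(t)$, $B=CQ=O(1)$ and $r=O(t^{-\eps})$, with a new $\eps\in(0,1)$.

\emph{Step 1: asymptotics of $Q$.} We claim that
\begin{equation}\label{eq:Qasym}
B=\Pi+O(t^{-\eps}),\qquad \dot Q=2\Pi+O(t^{-\eps}),\qquad Q=2t\Pi+O(t^{1-\eps}).
\end{equation}
If $S=0$ and $a=0$, then $B=\Pi=I$ and the claim follows from~\eqref{eq:Q}. Otherwise write $S=LL^T$, where $L$ has independent columns (none if $S=0$). Let $Z=[L,\sqrt a\,m]$, omitting the last column if $a=0$, and let $Z_*$ be its value at $m=u^*$. Then $\Sigma=ZZ^T$ and $Z_*$ has independent columns. Moreover $(Z^TZ)^{-1}$ is bounded for $t\ge t_0$, because $m$ is bounded and, if $a>0$, stays away from $\ran S$.

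Put $W=QZ$. From $ZW^T=I-B$ we see that $W$ is bounded, and hence so is $ap$. By~\eqref{eq:Q}, $\dot Q=B+B^T+O(t^{-\eps})$. Furthermore
\[
BZ=CW=O(t^{-1}),\qquad B^TZ=Z-WZ^TZ,\qquad Q\dot Z=O(t^{-\eps}),
\]
the last because $Q\dot m=-g$. Therefore
\[
\dot W=\dot QZ+Q\dot Z=Z_*-WZ_*^TZ_*+O(t^{-\eps}).
\]
As $Z_*^TZ_*\succ0$, variation of constants gives $W=Z_*(Z_*^TZ_*)^{-1}+O(t^{-\eps})$. Thus $B=I-ZW^T=\Pi+O(t^{-\eps})$, and~\eqref{eq:Qasym} follows. The inequality $\|C\|\ge\|B\|/\|Q\|$ now gives the lower bound on $\tr C$. The upper bound is in~\eqref{eq:basic}.

\emph{Step 2: upper bound on $r$.} By~\eqref{eq:Qasym},
\[
\dot\E=-|g|_{\Ct}^2\le-\frac{2\E}{\|A^{-1/2}QA^{-1/2}\|}\le-\Big(\frac\rho t-\frac c{t^{1+\eps}}\Big)\E .
\]
Hence
\begin{equation}\label{eq:upper}
t^{\rho/2}|r(t)|\le c\,s^{\rho/2}|r(s)|\qquad\text{for }t\ge s\ge1 .
\end{equation}

\emph{Step 3: optimality.} Choose a unit vector $h\in\ker\Sigma_*$ with $\Pi A^{-1}h=h/\rho$, and put $\zeta=h^TA^{-1}Qr$. From~\eqref{eq:Qasym} and $Q\dot r=-Ar$ we obtain
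\[
\zeta=\frac{2t}\rho\,h^Tr+O(t^{1-\eps}|r|),\qquad
\dot\zeta=\Big(\frac2\rho-1\Big)h^Tr+O(t^{-\eps}|r|).
\]
It follows that $\ddt(t^{\rho/2-1}\zeta)=O(t^{\rho/2-1-\eps}|r|)$. Integrating and using~\eqref{eq:upper},
\begin{equation}\label{eq:lowerrate}
\big|t^{\rho/2}h^Tr(t)-s^{\rho/2}h^Tr(s)\big|\le c_2\,s^{-\eps}\,s^{\rho/2}|r(s)|\qquad\text{for }t\ge s\ge1 .
\end{equation}

On a small open neighborhood $\mathcal N$ of the initial condition $(u^*,I)$ we may take $t_0=0$. By Proposition~\ref{pr:lower}, $\eps$ and all constants above are then uniform on $\mathcal N$. Fix $s\ge1$ with $c_2s^{-\eps}\le\frac14$. The time--$s$ map of the moment system is a local diffeomorphism, and it sends $(u^*,I)$ to a point with $r=0$. The initial conditions in $\mathcal N$ with $|h^Tr(s)|>\frac12|r(s)|$ therefore form a non--empty open set. On this set~\eqref{eq:lowerrate} gives $t^{\rho/2}|r(t)|\ge\frac14s^{\rho/2}|r(s)|>0$ for all $t\ge s$.
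\end{proof}

\begin{remark}
The exponent $\rho$ is strictly increasing in $\beta$ and equals $1$ at $\beta=0$. Negative values of $\beta$ speed up the collapse in the scalar analysis of~\cite{AHV}, but in case (b) they slow down the estimator. That a slower collapse can improve the rate of the mean was observed for other variants of the EKI in~\cite{BW,W}.
\end{remark}

\subsection{General Inflations}

One may ask whether Theorem~\ref{th:main}(a) needs the form~\eqref{eq:inflation}, or only $\Sigma\succeq0$. The answer depends on the dimension.

\begin{theorem}\label{th:general}
Let $G$ be injective and $\beta<\lmin(A)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every continuous $\Sigma(t)\succeq0$ and every admissible initial condition, the solution of~\eqref{eq:moments} converges to $(u^*,0)$.
\item[(ii)] $d\le2$, or $\beta=0$, or $A$ is a multiple of the identity.
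\end{enumerate}
If (ii) fails, there are a smooth bounded $\Sigma(t)\succ0$ and an admissible initial condition such that $C(t)\to0$ while $m(t)$ spirals onto an ellipse centered at $u^*$.
\end{theorem}

\begin{proof}
The normalization maps each eigenvalue $\lambda$ of $A$ to $\lambda/(\lambda-\beta)$. For the normalized system, (ii) thus means that $d\le2$ or $A$ is a multiple of the identity. For a unit vector $z$ write $\Pi_z=I-zz^T$.

Assume (ii). By Proposition~\ref{pr:basic}, $C\to0$. Suppose that $\E$ does not tend to zero. Then $|g|$ is bounded away from zero. With $z=g/|g|$, the function $q=|z|_{\Ct}^2$ is integrable by~\eqref{eq:basic}. By (ii), $\Pi_zA\Pi_z=\theta\Pi_z$ for a bounded scalar function $\theta$. Since $\dot g=-A\Ct g$ and $\Ct z=\Pi_z\Ct z+qz$,
\[
\dot z=-\Pi_zA\Ct z=-\theta(\Ct z-qz)-q\,\Pi_zAz .
\]
This contradicts Proposition~\ref{pr:shadow}, with $v=(1-\theta)z$ and $w=q(\theta z-\Pi_zAz)$. Hence (i) holds.

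Now assume that (ii) fails. We prescribe the path of the mean and construct the inflation from it.

\emph{Step 1: the path.} Some plane through the origin is not invariant under $A$. Otherwise, as $d\ge3$, every line through the origin would be an intersection of invariant planes, and $A$ would be a multiple of the identity. Let $f_1,f_2$ be an $A$--orthonormal basis of such a plane, and let $\gamma(\tau)=f_1\cos\tau+f_2\sin\tau$. There is a vector $\omega$ orthogonal to the plane with $\omega^TA\gamma\not\equiv0$. For $\tau\ge0$ define
\[
R=1+\frac1{1+\tau},\qquad r=R\gamma,\qquad g=Ar,\qquad z=\frac{A\gamma}{|A\gamma|},\qquad
\delta=-g^Tr'=\frac R{(1+\tau)^2},
\]
and
\[
M=\delta^{-1}r'(r')^T+\Pi_z .
\]
Then $r'=-Mg$. For any vector $x$ we have $(r')^Tx=-\delta\,z^Tx/|g|+(r')^T\Pi_zx$. Since $r'$, $g$ and $\delta$ are bounded, this implies
\[
|x|\le c\,\delta^{-1}\big(|(r')^Tx|+|\Pi_zx|\big)\le c\,\delta^{-1}|x|_M .
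\]
Consequently
\begin{equation}\label{eq:M}
c^{-1}(1+\tau)^{-4}I\preceq M(\tau)\preceq c(1+\tau)^2I .
\end{equation}

\emph{Step 2: the solutions of $x'=-Mx$ decay exponentially.} It suffices to find $\kappa>0$ such that $|x(2\pi(n+1))|\le(1-\kappa)|x(2\pi n)|$ for all solutions and all integers $n\ge0$. Suppose that there is no such $\kappa$. We shift the offending intervals to $[0,2\pi]$, which leaves the periodic function $z$ unchanged. This gives functions $x_i$ with $|x_i(0)|=1$ and $|x_i(2\pi)|\to1$. Since $(|x_i|^2)'\le-2|\Pi_zx_i|^2$, we have $|x_i|\to1$ uniformly and $\Pi_zx_i\to0$ in $L^2(0,2\pi)$. Thus $|z^Tx_i|\to1$ and $|\omega^Tx_i|\to|\omega^Tz|$ in $L^2(0,2\pi)$.

On the other hand $\omega^Tr'=0$, so $(\omega^Tx_i)'=-\omega^T\Pi_zx_i\to0$ in $L^2(0,2\pi)$. A subsequence of $\omega^Tx_i$ therefore converges uniformly to a constant, and $|\omega^Tz|$ is constant. This is impossible, because $\omega^TA\gamma$ is a non--trivial combination of $\cos\tau$ and $\sin\tau$, which has zeros without vanishing identically.

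\emph{Step 3: the inflation.} Let $U'=-MU$ with $U(0)=I$. Let $\tau(t)=(1+3t)^{1/3}-1$, so that $\dot\tau=(1+\tau)^{-2}$. For $\sigma>0$ set
\[
m(t)=u^*+r(\tau),\qquad C(t)=\sigma\,U(\tau)U(\tau)^T,\qquad \Sigma(t)=\dot\tau M(\tau)-C(t).
\]
Then $(m,C)$ solves~\eqref{eq:normal} with $C_0=\sigma I$. By~\eqref{eq:M} and Step~2, $\Sigma$ is smooth and bounded, and it is positive definite for all $t$ if $\sigma$ is small. Finally $C\to0$ and $m(t)-u^*-\gamma(\tau(t))\to0$.
\end{proof}

Thus a positive definite preconditioner and the collapse of the ensemble do not by themselves imply convergence of the mean.

\subsection{Properties of the Ensemble Dynamics}

By~\eqref{eq:X}, in the setting of Theorem~\ref{th:main}(a) every ensemble member approaches $\argmin\Phi$. Admissibility requires $J>d$. The next result covers ensembles of any size.

\begin{proposition}\label{pr:small}
Consider~\eqref{eq:moments} with the inflation~\eqref{eq:inflation}, $\beta<\lmin(A)$ and $C_0\succeq0$. Let $\mathcal V=\ran\Ct(0)$, and assume that $a=0$ or $\Phi(m_0)<\Phi^\circ$. Then $m(t)\in m_0+\mathcal V$, $C(t)\to0$, and $\Phi(m(t))\to\min_{m_0+\mathcal V}\Phi$.
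\end{proposition}

\begin{proof}
The case $\mathcal V=\{0\}$ is trivial. The space $\mathcal V$ contains $\ran C_0$ and $\ran S$, and it contains $m_0$ if $a>0$. If $a=0$, we translate so that $m_0=0$. Let the columns of $U$ be an orthonormal basis of $\mathcal V$. By uniqueness, $(m,C)=(U\hat m,U\hat CU^T)$, where $(\hat m,\hat C)$ solves~\eqref{eq:moments} with $GU$ and $U^TSU$ in place of $G$ and $S$. The reduced system has a positive definite initial preconditioner and the same $\Phi^\circ$, and $\beta<\lmin(U^TAU)$. After normalization, Propositions~\ref{pr:basic} and~\ref{pr:lower} apply to it.
\end{proof}

For a nonlinear model and a constant inflation $S\succ0$, the method of~\cite{AHV} is
\begin{equation}\label{eq:nonlinear}
\ddt u^j=(C_\G+S_\G)\Gamma\big(y-\G(u^j)\big)+\beta(C+S)(u^j-m).
\end{equation}
Here $C_\G=\frac1J\sum_j(u^j-m)\G(u^j)^T$, and $S_\G\in\R^{d\times K}$ is a fixed matrix that equals $SG^T$ for a linear model. In~\cite{AHV} this system is tested numerically. A direct energy argument gives global convergence under a monotonicity condition.

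\begin{proposition}\label{pr:nonlinear}
Let $\G$ be globally Lipschitz, $S\succ0$ and $\beta\le0$. Assume that $f(u)=S_\G\Gamma(\G(u)-y)$ satisfies, for some $\mu>0$,
\[
(u-v)^TS^{-1}\big(f(u)-f(v)\big)\ge\mu|u-v|_{S^{-1}}^2\qquad\text{for all }u,v\in\R^d .
\]
Then $f$ has a unique zero $u^\dagger$, and every solution of~\eqref{eq:nonlinear} is global and satisfies
\[
D(t):=\frac1J\sum_{j=1}^J|u^j(t)-u^\dagger|_{S^{-1}}^2\le c\,e^{-2\mu t}.
\]
The constant depends on the initial ensemble only through $D(0)$, and not on $J$.
\end{proposition}

\begin{proof}
For small $s>0$ the map $u\mapsto u-sf(u)$ is a contraction for $|\cdot|_{S^{-1}}$, which gives $u^\dagger$. For $V=\tr(S^{-1}C)$ we compute
\[
\tfrac12\dot V=-\tr(S^{-1}C_\G\Gamma C_\G^T)-\frac1J\sum_j(u^j-m)^TS^{-1}\big(f(u^j)-f(m)\big)+\beta\tr(S^{-1}C^2+C)\le-\mu V .
\]
Since $\G$ is Lipschitz, $\|C_\G\|\le cV\le cD(0)e^{-2\mu t}$. The relaxation term contributes the same non--positive quantity to $\frac12\dot D$ as to $\frac12\dot V$. Hence
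\[
\tfrac12\dot D\le-\mu D+c\|C_\G\|\big(\sqrt D+D\big).
\]
The function $\hat D=e^{2\mu t}D$ thus satisfies $\ddt\hat D\le cD(0)e^{-\mu t}(1+\hat D)$, and so it is bounded.
\end{proof}

For an injective linear model the hypothesis holds with $\mu=\lmin(SA)$. It persists, with a smaller $\mu$, under small Lipschitz perturbations of $\G$ and small changes of $S_\G$. For exact data $u^\dagger$ is the true control. For noisy data and nonlinear $\G$ it need not minimize $\Phi$.

\section{Examples}\label{sec:examples}

\subsection{The Rank--One Inflation}

Take $G=\Gamma=I$, $S=0$, $a=1-\alpha>0$ and $y\ne0$, which is the setting of~\cite[Section~3.2]{AHV}. Although the equilibrium $(y,0)$ is not hyperbolic for $d\ge2$, it attracts all admissible initial conditions precisely when $\beta<1$.

Consider the values $\alpha=0.1$, $\beta=-1$ and $|y|=2$ used in the scalar simulations of~\cite{AHV}. For $d=1$, Theorem~\ref{th:rate}(a) gives $|m-y|=O(e^{-3.6t})$. For $d\ge2$, formula~\eqref{eq:rho} gives $\rho=1/(1-\beta)$. The squared error of the mean is then of order $t^{-1/2}$ on an open set of initial conditions, compared with $t^{-1}$ for the classical EKI. The choice $\beta=\frac12$ gives $O(t^{-2})$ instead.

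\subsection{Small Ensembles}

Let $S=0$, $a>0$ and $\beta<\lmin(A)$. The space $\mathcal V$ in Proposition~\ref{pr:small} is then the linear span of the initial ensemble. If $\Phi(m_0)<\Phi(0)$, the method minimizes $\Phi$ over this span, whereas the classical EKI is confined to the affine hull. Some condition on $m_0$ is needed when $C_0$ is singular. For $d=1$, $G=\Gamma=1$, $C_0=0$ and $m_0<0<y$, the mean solves $\dot m=am^2(y-m)$ and tends to $0$.

\section{Discussion and conclusions}\label{sec:conclusion}

For linear models, inflations $S+a\,mm^T$ and admissible data, the stabilized EKI is globally asymptotically stable exactly when $\beta<\lmin(A)$. Neither the dimension nor the rank of the inflation matters for this. Full rank, which~\cite{AHV} requires for hyperbolicity, affects only the speed. The form of the inflation does matter, since for $d\ge3$ even a bounded positive definite inflation can prevent convergence.

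Some cases remain open. For non--injective $G$ we prove convergence to the set of minimizers without identifying a limit point or the optimal rate. Theorem~\ref{th:rate} does not give the rate when $a>0$, $S$ is singular and $u^*\in\ran S$, although Theorem~\ref{th:main} gives convergence there. For nonlinear models we have treated only constant positive definite inflation, under a monotonicity assumption.

\end{document}
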